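# Can the Guarantees of Evolutionary Clustering Be Proved Simply?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustering divides a data set into groups of similar points, and evolutionary algorithms are often used for it. Qian showed that the GSEMO, a basic multi-objective evolutionary algorithm, has approximation guarantees for $k$-*t*MM, $k$-center, discrete $k$-median, $k$-means and individually fair $k$-median clustering. The last three guarantees rest on three separate analyses of local search taken from the literature. This paper proves all five directly, for the same algorithm and the same objective functions. One short lemma replaces the three analyses. It puts a single price on making room for a new center, and needs no weighted family of test swaps. Every ratio and running time bound is retained. Under fairness, the ratio improves from $(84,7)$ to $(18,7)$, and the factor $n^8$ in the running time drops to $n^4$.

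## I. Introduction

The usual formulations of clustering are NP-hard, and evolutionary algorithms have long been applied to them [1]. Qian [2] gave worst-case guarantees for this approach. In five theorems, he showed that the GSEMO [3] reaches the following ratios in a polynomial expected number of iterations, for fixed $p$ and $\epsilon$ (and fixed dimension for $k$-means):

- $2$ for $k$-*t*MM and for $k$-center;
- $(3+2/p)/(1-\epsilon)$ for discrete $k$-median;
- $(1+\epsilon)(3+2/p)^2/(1-\epsilon)^2$ for $k$-means;
- $(84,7)$ for discrete $k$-median under individual fairness.

The first two theorems follow the greedy algorithm of Gonzalez [4]. The difficulty lies in the other three, where one must show that an expensive solution can be improved by exchanging a few centers. For this, [2] quotes Arya et al. [5], Kanungo et al. [6], and Mahabadi and Vakilian [7], respectively. Is there one short argument that does the work of all three? We give one in Lemma 4.

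For discrete $k$-median, the simplest earlier analysis we know is that of Gupta and Tangwongsan [8]. It partitions the current and the optimal solution into matched parts of equal size. Small parts are exchanged whole, and each large part supplies a family of single swaps with fractional weights. We keep the reassignment of points used in [6], [8], but need neither the matched parts nor the weights. Whenever room is needed for a new center, we remove the cheapest dispensable centers, and bound what this costs by an average.

For $k$-means, the analysis in [6] uses that optimal centers are the centroids of their clusters. This can fail for the best solution within a finite candidate set, a point that Makarychev et al. [9] handle through approximate centroids. Lemma 4 holds for arbitrary costs and an arbitrary choice of fallback centers. It therefore gives the required constant over every candidate set, with no error terms.

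Under fairness, the analysis in [7] constructs a bounded mapping and a bounded covering, after classifying balls, points and edges as safe or unsafe. We replace this construction by one step: tie together at most two centers for each critical ball, and apply Lemma 4. This gives the ratio $((3+6/p)/(1-\epsilon),7)$.

Several ingredients are not ours. Section III only shortens the argument of [2], [4]. The waiting-time estimates follow [2], the centroid computation follows [6], and the critical balls come from [7]. Lattanzi and Sohler [10] compare the cheapest dispensable center with the average one in a single-swap analysis. Buhai et al. [11, Theorem 1.4] bound a local optimum in terms of a general reassignment, up to $O(\epsilon)$ terms. Grouping centers to respect side constraints is familiar from the red-blue median problem [12].

Among other results on fairness, Bateni et al. [13] obtain a large constant for $k$-means from single swaps by enlarging the balls, which would change the objective function used here. Chi et al. [14] obtain $(3+\epsilon,7)$ by local search when all points have the same radius; see the overview in [15]. Vakilian and Yalçıner [16] obtain $(7.081+\epsilon,3)$ by linear programming.

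Section II introduces the problems and the algorithm. Sections III–VI prove the five theorems, numbered as in [2], and Section VII concludes. The only result used without proof is Matoušek's construction [17], which defines the search space in the statement of Theorem 4.

## II. Preliminaries

### A. $k$-Clustering

Let $\mathcal D=\{v_1,\dots,v_n\}\subseteq\mathbb R^l$ and $1\le k\le n$. Let $d$ be a metric, and write $d(v,X)=\min_{u\in X}d(v,u)$. A *$k$-set* is a set with $k$ elements. The optimal value of the problem at hand is $\mathrm{OPT}$, and a solution has ratio $\alpha$ if its value is at most $\alpha\cdot\mathrm{OPT}$. Throughout, $p\ge1$ is an integer and $0<\epsilon<1$.

**Definition 1 ($k$-*t*MM and $k$-Center).** The $k$-*t*MM problem asks for a partition of $\mathcal D$ into $k$ clusters that minimizes the largest cluster diameter. The $k$-center problem asks for a $k$-set $X\subseteq\mathcal D$ that minimizes $\operatorname{rad}(X)=\max_{v\in\mathcal D}d(v,X)$.

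**Definition 2 (Discrete $k$-Median and $k$-Means).** Both problems ask for a $k$-set $X$ that minimizes
$$f(X)=\sum_{v\in\mathcal D}\min_{u\in X}c(v,u).$$
In discrete $k$-median, $c=d$ and $X$ lies in a given finite set $F$. In $k$-means, $c(v,u)=\|v-u\|^2$ and $X\subseteq\mathbb R^l$.

The algorithm chooses centers from a finite set $V$ of size $N\ge k$. Let $d_i^{\max}=\max_{u\in V}c(v_i,u)$ and $d_i^{\min}=\min_{u\in V\setminus\{v_i\}}c(v_i,u)$. Subscripts in parentheses denote the same numbers in ascending order. At least $n-k$ data points lie outside any $k$-set $X\subseteq V$, so
$$L:=\sum_{i=1}^{n-k}d^{\min}_{(i)}\ \le\ f(X)\ \le\ \sum_{i=1}^n d_i^{\max}=:U. \tag{1}$$

From Section IV on we assume $k<n$, so that $L>0$. Our time bounds are explicit. When they are put in $O(\cdot)$ form, a logarithm is read as at least $1$, as is also needed in [2] to absorb the time until the first $k$-set appears.

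### B. GSEMO

We identify subsets of $V$ with bit strings of length $N$. The GSEMO maximizes a problem-specific function $f_1(X)$ together with $f_2(X)=|X|$. A set $X$ *weakly dominates* $Y$ if it is at least as good in both objectives. It *dominates* $Y$ if it is also strictly better in one.

**Algorithm 1 (GSEMO, as used in [2]).** Start with the population $P=\{\emptyset\}$ and repeat:

1. Pick $X\in P$ uniformly at random.
2. Obtain $Y$ by flipping each bit of $X$ independently with probability $1/N$.
3. If $|Y|\le k$ and no member of $P$ dominates $Y$, delete the members that $Y$ weakly dominates and insert $Y$.

No member of $P$ weakly dominates another, so the members have distinct sizes. The $k$-set in $P$, when there is one, is the output, and we call it the *incumbent*. For every $f_1$ below, each singleton dominates $\emptyset$. Hence $|P|\le k$.

**Lemma 1.**

(a) Once a set $Y$ with $|Y|\le k$ has been generated, $P$ always contains a set that weakly dominates $Y$.

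(b) If $Y$ differs from a member of $P$ in $j\ge1$ bits, the next iteration generates $Y$ with probability at least $1/(ekN^j)$.

*Proof.* A set is rejected or deleted only in favor of one that weakly dominates it, and weak domination is transitive. This gives (a). The probability in (b) is at least $k^{-1}N^{-j}(1-1/N)^{N-1}\ge 1/(ekN^j)$. ∎

In particular, the incumbent has the largest $f_1$ value among all $k$-sets generated so far.

## III. Theoretical Analysis of the GSEMO for $k$-*t*MM and $k$-Center Clustering

We first bound the time needed to grow a $k$-set.

**Lemma 2.** Fix $\theta\ge-\infty$, and call $X$ *good* if $f_1(X)\ge\theta$. Suppose that all sets of size at most $1$ are good, and that every good set of size less than $k$ extends by one element to a good set. Then the incumbent exists and is good after at most $ek+ek(k-1)N$ expected iterations, and it stays good.

*Proof.* Let $J$ be the largest size of a good member of $P$. By Lemma 1(a), $J$ never decreases, and it increases when a good set of size $J+1\le k$ is generated. By Lemma 1(b), this has probability at least $1/(ekN)$ in each iteration. For $J=0$ any of the $N$ singletons will do, so the probability is at least $1/(ek)$. Add the waiting times. ∎

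Taking $\theta=-\infty$ shows that an incumbent always appears within $ek^2N$ expected iterations.

For the two problems of this section, $V=\mathcal D$. A set $X$ represents the partition that sends each point to a nearest member of $X$. Let $\operatorname{sep}(X)$ be the least distance between two distinct members of $X$. The objective of [2] is
$$f_1(X)=\operatorname{sep}(X)-\operatorname{rad}(X),\qquad\text{with } f_1(X)=+\infty\text{ for }|X|\le1. \tag{2}$$

**Theorems 1 and 2.** For $k$-*t*MM and for $k$-center, the GSEMO using (2) reaches ratio $2$ after at most $ek^2n-ek(n-1)$ expected iterations.

*Proof.* Let $X$ be a nonempty proper subset of $\mathcal D$ with $f_1(X)\ge0$. Let $h=\operatorname{rad}(X)$, and choose $w\in\mathcal D$ with $d(w,X)=h$. Then $w\notin X$ and
$$\operatorname{sep}(X\cup\{w\})\ \ge\ h\ \ge\ \operatorname{rad}(X\cup\{w\}). \tag{3}$$
So Lemma 2 applies with $\theta=0$, and gives an incumbent $X$ with $f_1(X)\ge0$ in the stated time.

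If $X=\mathcal D$, it is optimal. Otherwise its radius is $h$ and its clusters have diameter at most $2h$. Any clustering into $k$ parts puts two of the $k+1$ points of $X\cup\{w\}$ together. By (3), that cluster has diameter at least $h$, and radius at least $h/2$ about any center. ∎

## IV. Theoretical Analysis of the GSEMO for Discrete $k$-Median Clustering

Here $V=F$, and the objective of [2] is
$$f_1(X)=-f(X),\qquad\text{with } f_1(\emptyset)=-\infty. \tag{4}$$
The two lemmas of this section hold for any nonnegative cost $c$, and will serve in Sections V and VI as well. The first turns improving moves into a time bound.

**Lemma 3.** Let $\mathcal F$ be a family of $k$-sets on which $f_1=-f$ and $0<L\le f\le U$. Suppose that an incumbent in $\mathcal F$ can be replaced only by a member of $\mathcal F$. Suppose also that every $X\in\mathcal F$ with $f(X)>T$ differs in at most $s$ bits from some $X'\in\mathcal F$ with
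$$k\bigl(f(X)-f(X')\bigr)\ge\epsilon f(X).$$
Then, starting from an incumbent in $\mathcal F$, its cost drops to at most $T$ within $ek^2N^s\epsilon^{-1}\ln(U/L)$ expected iterations.

*Proof.* The cost of the incumbent never increases. While it exceeds $T$, Lemma 1 shows that each iteration multiplies it by at most $1-\epsilon/k$ with probability at least $1/(ekN^s)$. The cost stays in $[L,U]$, so this happens at most $(k/\epsilon)\ln(U/L)$ times. ∎

The second lemma finds the improving move. Fix two $k$-sets $X,O\subseteq V$, which may overlap. For $v\in\mathcal D$, let $x_v$ and $o_v$ be cheapest centers for $v$ in $X$ and in $O$. Fix any map $\eta:O\to X$, and regard $\eta(o_v)$ as the fallback center of $v$. Sending every point to its fallback raises the cost by
$$\Delta=\sum_{v\in\mathcal D}\bigl(c(v,\eta(o_v))-c(v,x_v)\bigr),$$
and every term of this sum is nonnegative.

Finally, fix $g\in\{1,2\}$ and a partition of $X$ into *groups* of size at most $g$, such that every group of size two meets $\eta(O)$. Until Section VI we use only $g=1$, where the groups are just the single centers.

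**Definition 3 (Swap).** A *swap* is a pair $(R,I)$ in which $R$ is a union of groups, $\eta^{-1}(R)\subseteq I\subseteq O$, and $|I|=|R|$. Its *size* is $|R|$. Its *outcome* $X'$ is $(X\setminus R)\cup I$, filled up to $k$ elements with members of $R$ if necessary.

The outcome differs from $X$ in at most $2|R|$ bits.

**Lemma 4.** Some swap of size at most $gp$ has an outcome $X'$ with
$$k\bigl(f(X)-f(X')\bigr)\ \ge\ f(X)-f(O)-\Delta-\frac gp\bigl(\Delta+(g-1)f(O)\bigr).$$

*Proof.* For $I\subseteq O$ and $R\subseteq X$, define the additive set functions
$$\operatorname{gain}(I)=\sum_{v:\,o_v\in I}\bigl(c(v,x_v)-c(v,o_v)\bigr),\qquad \operatorname{loss}(R)=\sum_{v:\,x_v\in R}\bigl(c(v,\eta(o_v))-c(v,x_v)\bigr).$$
After a swap $(R,I)$, serve $v$ by $o_v$ if $o_v\in I$. Otherwise $\eta(o_v)\notin R$, and we serve $v$ by $\eta(o_v)$ if $x_v\in R$ and by $x_v$ if not. Since the terms of the loss are nonnegative,
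$$f(X)-f(X')\ge\operatorname{gain}(I)-\operatorname{loss}(R).$$
Let $\tau$ be the largest value of the right side over swaps of size at most $gp$. The empty swap shows that $\tau\ge0$. It suffices to bound $k\tau$ from below.

For a group $G$, put
$$O_G=\eta^{-1}(G),\qquad m_G=|O_G|-|G|\ge-1,\qquad w_G=\operatorname{gain}(O_G)-\operatorname{loss}(G).$$
Call $G$ *spare* if $m_G=-1$: replacing it by $O_G$ makes room for one more center. Let $z$ be the number of spare groups. Since $\sum_G m_G=0$, the values $m_G$ of the other groups sum to $z$.

Let the *price* $\pi$ be the average of $-w_G$ over the spare groups, with $\pi=0$ if $z=0$. For $j\le z$, the $j$ best spare groups (those with largest $w_G$) have total value at least $-j\pi$. Now let $G$ be a group that is not spare, so that $|O_G|\ge1$.

- If $m_G<p$, let $R$ consist of $G$ and the $m_G$ best spare groups. Then $(R,\eta^{-1}(R))$ is a swap of size at most $gp$. So $w_G-m_G\pi\le\tau$, and
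$$w_G\le|O_G|\,\tau+m_G\pi.$$
- If $m_G\ge p$, let $S$ be the best spare group. For each $o\in O_G$, the swap $(S,O_S\cup\{o\})$ gives $\operatorname{gain}(\{o\})\le\tau+\pi$. Summing over $o$,
$$w_G\le|O_G|\,\tau+m_G\pi+|G|\,\pi.$$

Add up $w_G$ over all groups. The terms $m_G\pi$ total $z\pi$, which cancels the contribution $-z\pi$ of the spare groups. The second case occurs at most $z/p$ times. Therefore
$$f(X)-f(O)-\Delta=\sum_Gw_G\ \le\ k\tau+\frac gp\max\{z\pi,0\}.$$

It remains to check that $z\pi\le\Delta+(g-1)f(O)$. The losses of the spare groups total at most $\Delta$. Their gains vanish if $g=1$, because their sets $O_G$ are then empty, and total at least $-f(O)$ if $g=2$. ∎

When $c=d$, we take $\eta(o)$ to be a member of $X$ nearest to $o$, as in [8]. Then
$$d(v,\eta(o_v))\le d(v,o_v)+d(o_v,x_v)\le2d(v,o_v)+d(v,x_v),$$
and summing over $v$ gives
$$\Delta\le2f(O). \tag{5}$$

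**Theorem 3.** For discrete $k$-median, the GSEMO using (4) reaches ratio $\frac1{1-\epsilon}\left(3+\frac2p\right)$ after at most
$$ek^2|F|+\frac{ek^2|F|^{2p}}{\epsilon}\ln\frac UL=O\!\left(\frac{k^2|F|^{2p}}{\epsilon}\log\frac{\sum_{i=1}^nd_i^{\max}}{\sum_{i=1}^{n-k}d_{(i)}^{\min}}\right)$$
expected iterations.

*Proof.* Let $O$ be optimal and let $X$ be any $k$-set. By (5) and Lemma 4 with $g=1$, some $k$-set $X'$ within $2p$ bits of $X$ satisfies
$$k\bigl(f(X)-f(X')\bigr)\ge f(X)-(3+2/p)\,\mathrm{OPT}.$$
The right side exceeds $\epsilon f(X)$ whenever $X$ misses the stated ratio. Apply Lemma 2, and then Lemma 3 with $\mathcal F$ the family of all $k$-sets. ∎

## V. Theoretical Analysis of the GSEMO for $k$-Means Clustering

Matoušek [17, Theorem 4.4] constructs a set $C\subseteq\mathbb R^l$ of size $O(n\epsilon^{-l}\log(1/\epsilon))$ that contains a $k$-set of cost at most $(1+\epsilon)\mathrm{OPT}$. Following [2], the GSEMO runs on $V=C$ with objective (4), where now $c(v,u)=\|v-u\|^2$. We only need a substitute for (5).

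**Lemma 5.** For any $k$-sets $X,O\subseteq\mathbb R^l$, there is a map $\eta:O\to X$ with $\Delta\le2b(a+b)$, where $a=\sqrt{f(X)}$ and $b=\sqrt{f(O)}$.

*Proof.* For $o\in O$, let $\mu(o)$ be the centroid of $S_o=\{v:o_v=o\}$, and let $\eta(o)$ be a member of $X$ nearest to $\mu(o)$. If $S_o$ is empty, choose $\eta(o)$ arbitrarily. The vectors $v-\mu(o)$ sum to zero over $S_o$, so every point $u$ satisfies
$$\sum_{v\in S_o}\|v-u\|^2=\sum_{v\in S_o}\bigl(\|v-\mu(o)\|^2+\|\mu(o)-u\|^2\bigr).$$
Let $M=\sum_v\|v-\mu(o_v)\|^2$. Taking $u=o$ and summing over $o$ gives $M\le b^2$. Taking $u=\eta(o)$ gives
$$a^2+\Delta=M+\sum_v\|\mu(o_v)-\eta(o_v)\|^2\le M+\sum_v\|\mu(o_v)-x_v\|^2\le M+(\sqrt M+a)^2,$$
where the last step is the triangle inequality in $\mathbb R^{nl}$. Hence $\Delta\le2b^2+2ab$. ∎

**Theorem 4.** For $k$-means, the GSEMO using (4) on $C$ reaches ratio $\frac{1+\epsilon}{(1-\epsilon)^2}\left(3+\frac2p\right)^2$ after at most
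$$ek^2|C|+\frac{ek^2|C|^{2p}}{\epsilon}\ln\frac UL=O\!\left(\frac{k^2|C|^{2p}}{\epsilon}\log\frac{\sum_{i=1}^nd_i^{\max}}{\sum_{i=1}^{n-k}d_{(i)}^{\min}}\right)$$
expected iterations.

*Proof.* Let $O$ be a cheapest $k$-set in $C$, so that $b^2\le(1+\epsilon)\mathrm{OPT}$. Let $X\subseteq C$ be any $k$-set. By Lemma 5 and Lemma 4 with $g=1$, some $k$-set $X'$ within $2p$ bits of $X$ satisfies
$$k\bigl(f(X)-f(X')\bigr)\ge a^2-b^2-2(1+1/p)\,b(a+b)=(a+b)\bigl(a-(3+2/p)\,b\bigr).$$
If $X$ misses the stated ratio, then $(3+2/p)b<(1-\epsilon)a$. The right side is then at least $\epsilon a^2=\epsilon f(X)$. Apply Lemmas 2 and 3 as before. ∎

## VI. Theoretical Analysis of the GSEMO for Discrete $k$-Median Clustering under Fairness

Now $V=\mathcal D$ and $c=d$. Let $B(v,r)=\{u\in\mathcal D:d(v,u)\le r\}$, and let $r(v)$ be the least $r$ with $|B(v,r)|\ge n/k$.

**Definition 4 ($\beta$-Fair Discrete $k$-Median [7]).** For $\beta\ge1$, a set $X$ is *$\beta$-fair* if $d(v,X)\le\beta r(v)$ for all $v\in\mathcal D$. Here $\mathrm{OPT}$ is the least cost of a $\beta$-fair $k$-set, or $\infty$ if there is none. A $k$-set has *ratio $(\alpha,\gamma)$* if it costs at most $\alpha\cdot\mathrm{OPT}$ and is $\gamma\beta$-fair.

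The *critical balls* of [7] are built as follows. Scan $\mathcal D$ in nondecreasing order of $r(v)$, and select $v$ if every point selected earlier is farther than $6\beta r(v)$ from it. The critical balls are the sets $B(y,\beta r(y))$ for the selected points $y$.

**Lemma 6.** The balls $B(y,3\beta r(y))$ around the selected points are pairwise disjoint. There are at most $k$ critical balls, and a set that meets all of them is $7\beta$-fair.

*Proof.* Distinct selected points satisfy $d(y,y')>6\beta\max\{r(y),r(y')\}$, which gives disjointness. Each critical ball has at least $n/k$ points, so there are at most $k$ of them. Every $v$ has a selected point $y$, possibly itself, with $r(y)\le r(v)$ and $d(v,y)\le6\beta r(v)$. The critical ball of $y$ therefore lies within distance $7\beta r(v)$ of $v$. ∎

Let $\operatorname{miss}(X)$ be the number of critical balls disjoint from $X$. The objective of [2] is
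$$f_1(X)=-f(X)-U\cdot\operatorname{miss}(X),\qquad\text{with } f_1(\emptyset)=-\infty. \tag{6}$$
Centers are now data points and pay nothing. So every $k$-set satisfies
$$f(X)\le U':=\sum_{i=k+1}^nd^{\max}_{(i)}<U.$$
Consequently, of two $k$-sets, one that misses fewer balls has a strictly larger $f_1$ value.

**Theorem 5.** For $\beta$-fair discrete $k$-median, the GSEMO using (6) reaches ratio $\left(\frac{3+6/p}{1-\epsilon},\,7\right)$ after at most
$$3ek^2n+\frac{ek^2n^{4p}}{\epsilon}\ln\frac{U'}{L}$$
expected iterations. In particular, with $p=1$ and $\epsilon=1/2$, it reaches ratio $(18,7)$, and hence $(84,7)$, after
$$O\!\left(k^2n+k^2n^4\log\frac{\sum_{i=k+1}^nd_{(i)}^{\max}}{\sum_{i=1}^{n-k}d_{(i)}^{\min}}\right)$$
expected iterations.

*Proof.* By Lemma 2, an incumbent appears within $ek^2n$ expected iterations. The number of balls it misses never increases.

Suppose that it misses $j\ge1$ balls. Reserve one center in each ball that it meets, which leaves at least $j$ centers unreserved. Exchanging any of these for any of the at least $jn/k$ points in the missed balls lowers $j$. By Lemma 1(b), such an exchange occurs with probability at least $j^2/(ek^2n)$. So after at most $\sum_{j\ge1}ek^2n/j^2\le2ek^2n$ further expected iterations, the incumbent enters the family $\mathcal F$ of $k$-sets that meet every critical ball. It never leaves $\mathcal F$, and it is $7\beta$-fair by Lemma 6.

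We may now assume $\mathrm{OPT}<\infty$. Let $O$ be an optimal $\beta$-fair $k$-set, let $X\in\mathcal F$, and let $\eta$ be the nearest-center map used in (5). Each critical ball $B=B(y,\beta r(y))$ contains some $x_B\in X$. It also contains some $o_B\in O$, because $d(y,O)\le\beta r(y)$. Put
$$G_B=\{x_B,\ \eta(o_B)\}.$$
Since $d(o_B,\eta(o_B))\le d(o_B,x_B)\le2\beta r(y)$, we have $G_B\subseteq B(y,3\beta r(y))$. By Lemma 6, the sets $G_B$ are disjoint. Take them as groups, make every other center a group by itself, and let $g=2$. Every group of size two meets $\eta(O)$, as required.

A swap with $x_B\in R$ also has $\eta(o_B)\in R$, and therefore $o_B\in I$. Thus the outcome of every swap lies in $\mathcal F$. By (5) and Lemma 4, some $X'\in\mathcal F$ within $4p$ bits of $X$ satisfies
$$k\bigl(f(X)-f(X')\bigr)\ge f(X)-(3+6/p)\,\mathrm{OPT}.$$
The right side exceeds $\epsilon f(X)$ whenever $X$ misses the stated cost ratio. Lemma 3, with $U'$ in place of $U$, completes the proof. ∎

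## VII. Conclusion

We have reproved the five guarantees of [2] without appeal to any earlier analysis of local search. The three that involve sums of costs all follow from Lemma 4. They differ only in the fallback map, which points toward centroids for $k$-means, and in the groups, which become pairs under fairness. We do not know whether the cost ratio in Theorem 5 is tight for the GSEMO. It would also be interesting to find other side constraints that can be enforced by tying a few centers together.

## References

[1] A. Mukhopadhyay, U. Maulik, and S. Bandyopadhyay, "A survey of multiobjective evolutionary clustering," *ACM Computing Surveys*, vol. 47, no. 4, 2015.

[2] C. Qian, "Can evolutionary clustering have theoretical guarantees?" *IEEE Transactions on Evolutionary Computation*; arXiv:2212.01771.

[3] M. Laumanns, L. Thiele, and E. Zitzler, "Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions," *IEEE Transactions on Evolutionary Computation*, vol. 8, no. 2, pp. 170–182, 2004.

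[4] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, pp. 293–306, 1985.

[5] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, "Local search heuristics for $k$-median and facility location problems," *SIAM Journal on Computing*, vol. 33, no. 3, pp. 544–562, 2004.

[6] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu, "A local search approximation algorithm for $k$-means clustering," *Computational Geometry*, vol. 28, pp. 89–112, 2004.

[7] S. Mahabadi and A. Vakilian, "Individual fairness for $k$-clustering," in *Proc. ICML*, 2020, pp. 6586–6596.

[8] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554, 2008.

[9] K. Makarychev, Y. Makarychev, M. Sviridenko, and J. Ward, "A bi-criteria approximation algorithm for $k$ means," arXiv:1507.04227, 2015.

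[10] S. Lattanzi and C. Sohler, "A better $k$-means++ algorithm via local search," in *Proc. ICML*, 2019, pp. 3662–3671.

[11] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, and L. Vogl, "A better-than-2 approximation for $k$-median, Part II: Stable instances," arXiv:2610.17172, 2026.

[12] M. Hajiaghayi, R. Khandekar, and G. Kortsarz, "Local search algorithms for the red-blue median problem," *Algorithmica*, vol. 63, 2012.

[13] M. Bateni, V. Cohen-Addad, A. Epasto, and S. Lattanzi, "A scalable algorithm for individually fair $k$-means clustering," arXiv:2402.06730, 2024.

[14] G. Chi, L. Guo, and C. Jia, "A local search algorithm for the radius-constrained $k$-median problem," *Theory of Computing Systems*, vol. 69, article 11, 2025.

[15] R. Dabas, S. Khuller, and M. Maiti, "Individually fair facility location," arXiv:2611.16138, 2026.

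[16] A. Vakilian and M. Yalçıner, "Improved approximation algorithms for individually fair clustering," in *Proc. AISTATS*, 2022, pp. 8758–8779.

[17] J. Matoušek, "On approximate geometric $k$-clustering," *Discrete & Computational Geometry*, vol. 24, no. 1, pp. 61–84, 2000.
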